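# Minimax accuracy of universal kernel-type estimators for arbitrary designs and martingale noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linke, Borisov, and Ruzankin (2023) bounded the uniform error of a kernel estimator of a random field of $k$ variables, for martingale difference noise with a moment of order $p\ge2$, $p>k$. We prove a bound for the same estimator under an arbitrary collection of convex moment conditions, in terms of the local amount of data. It contains their bound, removes the restriction $p>k$, and covers every $p>1$. We then determine the minimax uniform error, up to absolute constants, for every design, every modulus of continuity, every such collection of moment conditions, and every error probability $\alpha\le1/6$. One explicit estimator, which uses neither the moment conditions nor $\alpha$, attains this error. The formula for the error extends to Hölder classes of any order. It also yields necessary and sufficient conditions for uniform consistency.

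## 1. Introduction

Suppose that we observe
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1}$$
where $f$ is an unknown, possibly random, continuous function on a compact set $\Theta\subset\mathbb R^k$. The design points $X_i\in\Theta$ may be fixed or random, and may depend on one another in any way. The errors $\{\xi_i\}$ form a martingale difference sequence independent of the design. The problem is to recover $f$ in the uniform norm $\|\cdot\|_\infty$.

For regular designs and independent errors with light tails, the optimal uniform rates are due to Stone (1982). Gaïffas (2007, 2009) showed how the accuracy depends on the local amount of data when the design is inhomogeneous and the errors are Gaussian. For dependent observations, uniform rates are usually derived under mixing conditions (Hansen, 2008; Matsuoka and Torrent, 2026) or under almost sure bounds on conditional moments of the errors (Wang and Chan, 2014).

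A different approach was taken by Borisov et al. (2021) and, for several variables, by Linke, Borisov, and Ruzankin (2023), cited below as LBR. Their estimator $f^*_{n,\varepsilon}$, with bandwidth $\varepsilon$, weights each observation by the volume of a cell in a partition of $\Theta$. Let $\delta_n$ be the mesh of that partition and $\omega_f$ the modulus of continuity of $f$. Theorem 1 of LBR assumes that $\sup_i\mathbf E|\xi_i|^p\le M_p$ for some $p\ge 2$ with $p>k$. It states that $\|f^*_{n,\varepsilon}-f\|_\infty\le\omega_f(\varepsilon)+\zeta_n(\varepsilon)$, where
$$\mathbf P(\zeta_n(\varepsilon)>y)\le \mathrm{const}\cdot M_p\,y^{-p}\varepsilon^{-k(p/2+1)}\,\mathbf E\delta_n^{kp/2}+\mathbf P(\delta_n>c_0\varepsilon).\tag{2}$$
This approach was later extended to local linear estimators (Linke et al., 2024) and to smooth regression functions (Linke, 2024). We know of no matching lower bounds in this line of work.

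Inequality (2) leaves three questions open. Must the number of moments grow with the dimension? Must the largest gap in the design govern the noise level everywhere? Can another estimator, for instance a robust one, do better?

We answer these questions by computing the minimax error. No relation between moments and dimension is needed, and uniform integrability of the errors is enough for consistency. The design enters through the numbers of its points in small balls, which can give a rate better than (2) by a power of $n$. Properly weighted local averages cannot be improved by more than an absolute factor, however heavy the tails are. This last fact contrasts with the independent case, where robust procedures do improve on averages (Devroye et al., 2016).

The closest probabilistic results are those of Lesigne and Volný (2001) and Fan et al. (2012). They found the optimal orders of large deviations of martingales under unconditional power and exponential moment conditions. Their extremal examples put large errors on a rare event. Our lower bound repeats this device at a sequence of probability levels and applies it to all estimators, not only to sums.

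Section 2 states the main results. Section 3 specializes them to particular moment conditions and designs. Section 4 is a summary, and the proofs are collected in Section 5.

## 2. Main assumptions and results

We use the maximum norm $\|\cdot\|$ in $\mathbb R^k$ and assume that $\operatorname{diam}\Theta\le1$. Lebesgue measure is denoted by $\Lambda$, and $\omega_f(r):=\sup_{\|x-t\|\le r}|f(x)-f(t)|$. Unless otherwise stated, $c$ and $C$ are positive absolute constants that may change from line to line.

Fix a nonempty family $\mathcal H$ of convex functions $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi\not\equiv0$. Our condition on the noise is the following.

**(M)** *The sequence $\{\xi_i\}$ is a martingale difference sequence, with $\mathbf E\xi_1=0$, and $\mathbf E\Phi(|\xi_i|)\le1$ for all $i$ and all $\Phi\in\mathcal H$.*

The setting of LBR corresponds to the single function $\Phi(v)=v^p/M_p$. Exponential moments, bounded errors, and any combination of such restrictions are also covered.

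Let $\mathcal Q$ be the set of nonincreasing functions $Q:(0,\infty)\to[0,\infty)$ that vanish on $[1,\infty)$ and satisfy $\int\Phi(Q(x))\,dx\le1$ for all $\Phi\in\mathcal H$. These are the upper quantile functions that (M) allows for $|\xi_i|$. For an integer $N\ge1$ and $u,y>0$, put
$$V_N(u):=\sup_{Q\in\mathcal Q}\left\{\frac1u\int_0^{u/N}Q(x)\,dx+\left(\frac1N\int_{u/N}^{2^Nu}\frac{Q^2(x)}{\max(u,x)}\,dx\right)^{1/2}\right\},\tag{3}$$
$$\pi_N(y):=\inf\{u>0:\ V_N(u)\le y\},\qquad \pi_0(y):=\infty .$$
The proofs show that, for small $u$, the quantity $V_N(u)$ is the order of the best accuracy with which $N$ observations determine a constant signal, with error probability $u$.

We begin with the estimator of LBR. Let $\Delta_1,\dots,\Delta_n$ be a Borel partition of $\Theta$ such that the design and the partition are jointly independent of the noise. Put $\delta_n:=\max_i\operatorname{diam}(\Delta_i\cup\{X_i\})$. Let $K$ be a probability density that vanishes outside $[-1,1]^k$ and satisfies $|K(x)-K(t)|\le L\sum_j|x^{(j)}-t^{(j)}|$ on $\mathbb R^k$, with $L\ge1$. Put $K_\varepsilon(x):=\varepsilon^{-k}K(x/\varepsilon)$ and
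$$f^*_{n,\varepsilon}(t):=\frac{\sum_iY_iK_\varepsilon(t-X_i)\Lambda(\Delta_i)}{\sum_iK_\varepsilon(t-X_i)\Lambda(\Delta_i)},\qquad 0/0:=0 .$$
For this estimator we assume, as LBR do, that for some $\rho,\varepsilon_0\in(0,1]$,
$$\int_\Theta K_\varepsilon(t-x)\,dx\ge\rho\quad\text{for all }t\in\Theta,\ 0<\varepsilon\le\varepsilon_0.\tag{4}$$
Set $c_0:=\rho/(k2^{k+1}L)$. Let $\mathcal G$ be the family of half-open cubes of the lattice $\varepsilon\mathbb Z^k$ that contain design points. We write $\mathbf P_X$ for the conditional probability given the design and the partition.

**Theorem 1.** *Let (M) and (4) hold, and let $0<\varepsilon\le\varepsilon_0$. Then*
$$\|f^*_{n,\varepsilon}-f\|_\infty\le\omega_f(\varepsilon)+\zeta_n(\varepsilon),$$
*where, on the event $\{\delta_n\le c_0\varepsilon\}$ and for all $y>0$,*
$$\mathbf P_X\big(\zeta_n(\varepsilon)>C\,9^kk^{3/2}L\rho^{-1}y\big)\le\sum_{G\in\mathcal G}\pi_{N_G}(y).\tag{5}$$
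*Here $N_G$ are any positive integers such that $N_G\Lambda(\Delta_i)\le\varepsilon^k$ whenever $X_i\in G$.*

The choice $N_G=\lfloor(\varepsilon/\delta_n)^k\rfloor$ is always allowed. It already gives (2) without the condition $p>k$; see Corollary 1.

We now turn to the best accuracy attainable by any estimator. Condition (4) is not needed for this. Fix the design. For each $r>0$, fix a maximal set $t_1,\dots,t_J\in\Theta$ with pairwise distances at least $2r$. The balls $B_j:=\{x\in\Theta:\|x-t_j\|<r\}$ are disjoint. Put
$$N_j=N_j(r):=\#\{i:X_i\in B_j\},\qquad \Pi(r,y):=\sum_{j=1}^J\pi_{N_j}(y).$$
Let $\overline Y_j$ be the mean of the $Y_i$ with $X_i\in B_j$, with $\overline Y_j:=0$ if $N_j=0$. Define the kernel estimator
$$\hat f_r(t):=\frac{\sum_j\overline Y_j\,(2r-\|t-t_j\|)_+}{\sum_j(2r-\|t-t_j\|)_+}.$$
The denominator is positive by maximality. For $r>1$, the estimator equals the sample mean $\overline Y$.

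Let $\omega$ be a continuous, strictly increasing, unbounded, subadditive function on $[0,\infty)$ with $\omega(0)=0$. Put $\mathcal C_\omega:=\{f:\omega_f\le\omega\}$. The *minimax error* $R(\alpha)$ is the infimum of those $a>0$ for which some estimator $g$ satisfies
$$\mathbf P(\|g-f\|_\infty>a)\le\alpha\quad\text{for all }f\in\mathcal C_\omega\text{ and all noises satisfying (M)}.$$
We compare it with the explicit quantity
$$\Psi(\alpha):=\inf\{\omega(r)+y:\ r,y>0,\ \Pi(r,y)\le\alpha\}.\tag{6}$$
Finally, write $[v]_a:=\max(-a,\min(v,a))$ and $r_l:=\omega^{-1}(2^l)$, and put
$$\tilde f(t):=\overline Y+\sum_{l\in\mathbb Z}\big[\hat f_{r_l}(t)-\hat f_{r_{l+1}}(t)\big]_{12\cdot2^l}.\tag{7}$$
The terms vanish for large $l$, and the series converges uniformly. The estimator $\tilde f$ depends on neither $\mathcal H$ nor $\alpha$.

The next theorem is our main result.

**Theorem 2.** *For every design, every $\omega$, every family $\mathcal H$, and every $\alpha\in(0,1/6]$,*
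$$\tfrac1{253}\,\Psi(\alpha)\le R(\alpha)\le C\,\Psi(\alpha).\tag{8}$$
*Moreover, for all $f\in\mathcal C_\omega$ and all noises satisfying (M),*
$$\mathbf P\big(\|\tilde f-f\|_\infty>C\,R(\alpha)\big)\le\alpha .\tag{9}$$

The constants do not depend on the dimension, and the proof applies without change to any compact metric space $\Theta$. For a random design, the theorem holds conditionally on the design.

*Remark 1.* The estimator of LBR also attains the order (6) if its partition is chosen suitably. Let (4) hold, let $r\le c_0\varepsilon_0/4$, and suppose that all $N_j(r)\ge1$. Let $W_j\supset B_j$ be the Voronoi cell of $t_j$ in $\Theta$, with ties broken by index. Cut $W_j$ into parts of equal volume, one for each design point in $W_j$, and take $\varepsilon=4r/c_0$.

Then $\delta_n\le4r=c_0\varepsilon$, and $\Lambda(\Delta_i)\le\varepsilon^k/N_j$ for $X_i\in W_j$. So we may take $N_G=\min\{N_j:W_j\cap G\ne\emptyset\}$. Each $W_j$ meets at most $2^k$ cubes, and hence the right side of (5) is at most $2^k\Pi(r,y)$. By (12) below, the factor $2^k$ disappears when $y$ is replaced by $2^{k+1}y$. Thus $f^*_{n,\varepsilon}$ is minimax up to a factor depending on $k,L,\rho$, provided that the infimum in (6) is attained, within a factor of 2, at some $r\le c_0\varepsilon_0/4$.

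The same formula governs smoother functions. For $\beta>1$, let $\mathcal C(\beta,H)$ consist of the functions on $[0,1]^k$ whose partial derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $H$, those of the highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $H$.

**Theorem 3.** *Let $\Theta=[0,1]^k$ and $\beta>1$. Define $R(\alpha)$ with $\mathcal C(\beta,H)$ in place of $\mathcal C_\omega$, and $\Psi(\alpha)$ with $\omega(r)=Hr^\beta$. Then $c\Psi(\alpha)\le R(\alpha)\le C\Psi(\alpha)$ for every design, every $\mathcal H$, and every $\alpha\in(0,1/6]$. Here $c$ and $C$ depend only on $k$ and $\beta$.*

## 3. Application to particular moment conditions and designs

First let (M) be the power condition
$$\sup_i\mathbf E|\xi_i|^p\le M_p\quad\text{for some }p>1,\tag{10}$$
and put $q:=\min(p/2,\,p-1)$.

**Corollary 1.** *Under (4) and (10), for every $k\ge1$, $0<\varepsilon\le\varepsilon_0$, and $y>0$,*
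$$\mathbf P(\zeta_n(\varepsilon)>y)\le C(k,p,L,\rho)\,M_p\,y^{-p}\varepsilon^{-k(q+1)}\,\mathbf E\delta_n^{kq}+\mathbf P(\delta_n>c_0\varepsilon).$$

**Corollary 2.** *Under (10), for $0<\alpha\le1/6$, we have $\Psi_p(\alpha)\le\Psi(\alpha)\le2\sqrt p\,\Psi_p(\alpha)$, where*
$$\Psi_p(\alpha):=\inf_{r>0}\Big\{\omega(r)+\Big(\frac{M_p}{\alpha}\sum_{j}N_j(r)^{-q}\Big)^{1/p}\Big\}.$$

In the following examples, all parameters other than $n$ are fixed.

*Example 1.* Take the regular lattice of $n$ points in $[0,1]^k$ and $\omega(r)=r^\beta$, using Theorem 3 if $\beta>1$. For $r\le1$ we have $J\asymp r^{-k}$. The counts $N_j$ are of order $nr^k$ once $r$ exceeds twice the lattice step, and are bounded otherwise. Corollary 2 therefore gives
$$R(\alpha)\asymp n^{-\beta/(2\beta+k+2k/p)}\quad(p\ge2),\qquad R(\alpha)\asymp n^{-\beta(1-1/p)/(\beta+k)}\quad(1<p\le2).$$
The exponent printed in Example 2 of LBR has $\beta$ in place of $2\beta$ in the denominator. Their balance equation leads to the exponent above, which we now see cannot be improved.

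*Example 2.* Let $\Theta=[0,1]$, $p=2$, and $\omega(r)=r$. From the lattice $\{i/n\}$, remove the points in an interval of length $n^{-1/4}$. For $r<n^{-1/4}/6$ some ball $B_j$ is empty, while for $r=2n^{-1/4}$ all $N_j$ are of order $nr$. Hence $R(\alpha)\asymp n^{-1/4}$, and by Remark 1 the estimator $f^*_{n,\varepsilon}$ attains this rate. On the other hand, $\delta_n\ge n^{-1/4}/2$ for every partition. The best order available from (2) is therefore $\inf_\varepsilon(\varepsilon+\delta_n^{1/2}/\varepsilon)\ge c\,n^{-1/16}$.

*Example 3.* Let (M) be the condition $\mathbf E\exp(|\xi_i|^\gamma)\le2$, with $\gamma\ge1$. We show in Section 5 that
$$V_N(u)\asymp \ell^{1/\gamma}\min\big(1,\sqrt{\ell/N}\big),\qquad \ell:=\log(e/u),\quad 0<u\le1.\tag{11}$$
The least $y$ with $\Pi(r,y)\le\alpha$ lies between $\min_jV_{N_j}(2\alpha/J)$ and $\max_jV_{N_j}(\alpha/J)$. For the lattice of Example 1 this gives
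$$R(\alpha)\asymp\big(n^{-1}\log^{1+2/\gamma}n\big)^{\beta/(2\beta+k)}.$$
In particular, for martingale differences with sub-Gaussian marginal distributions, the factor $\log n$ in Stone's rate becomes $\log^2n$.

Our last application is a consistency criterion.

**Corollary 3.** *Suppose that (M) allows a nonzero noise, and consider a sequence of fixed designs. In the setting of Theorem 2, $R(\alpha)\to0$ for all $\alpha\in(0,1/6]$ if and only if both of the following hold:*

*(i) the noise class is uniformly integrable, that is, $\sup_{Q\in\mathcal Q}\int_0^xQ\to0$ as $x\to0$;*

*(ii) the number of design points in every open ball centered in $\Theta$ tends to infinity.*

*Moreover, for fixed or random designs, suppose that (i) and (4) hold and that $\delta_n\to0$ in probability. Then there is a nonrandom sequence $\varepsilon_n\to0$ such that $\|f^*_{n,\varepsilon_n}-f\|_\infty\to0$ in probability.*

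## 4. Conclusion

Under martingale noise with convex moment restrictions, the best uniform accuracy is given by (6). The noise class enters only through (3), and the design only through the counts $N_j(r)$. The estimator of LBR needs no relation between the dimension and the number of moments, and a suitable partition makes it optimal in order.

The estimator (7) adapts to the noise class and to the error probability, but it uses $\omega$. We do not address adaptation to unknown smoothness. Our lower bounds concern the whole class (M), and faster rates may be possible when the errors are known to be independent.

## 5. Proofs

We first record some properties of (3). Put $\varkappa(x):=\sup_{Q\in\mathcal Q}\int_0^xQ$. This is finite, because each $\Phi\in\mathcal H$ grows at least linearly.

**Lemma 1.** *The functions $V_N$ and $\pi_N$, $N\ge1$, are finite and nonincreasing. For $\lambda\ge1$,*
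$$\pi_N(2\lambda y)\le\pi_N(y)/\lambda.\tag{12}$$
*Also,*
$$uV_N(u)\le\varkappa(u/N)+\big(\varkappa(1)\varkappa(u/N)\big)^{1/2}.\tag{13}$$

*Proof.* The substitution $x=us$ turns the expression in braces in (3) into
$$v(u):=\int_0^{1/N}Q(us)\,ds+\Big(\frac1N\int_{1/N}^{2^N}\frac{Q^2(us)}{\max(1,s)}\,ds\Big)^{1/2},\tag{14}$$
which is nonincreasing in $u$. Put $a:=\int_0^{u/N}Q$. Then
$$uv(u)=a+\Big(\frac1N\int_{u/N}^{2^Nu}\frac{u^2Q^2(x)}{\max(u,x)}\,dx\Big)^{1/2}.$$
For $x\ge u/N$ we have $(u/N)Q^2(x)\le aQ(x)$, which gives (13).

Now let $u'\ge u$ and $b:=\int_{u/N}^{u'/N}Q$. The range $x\le u'/N$ contributes at most $ab$ under the square root. The remaining contribution does not exceed the corresponding integral for $u'$, since $u^2/\max(u,x)$ increases in $u$. As $a+\sqrt{ab}\le2(a+b)$, we get $uv(u)\le2u'v(u')$. Hence $V_N(u'/\lambda)\le2\lambda V_N(u')$, and (12) follows. $\square$

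*Proof of Theorem 1.* The idea is to test the noise against the conditional probabilities of the event on which the error is large. The next lemma controls the increments of these probabilities. It is a localized form of the entropy argument used by Neyman (2013) for martingales of probability vectors. In Lemmas 2 and 3, $|x|$ denotes the $\ell^1$-norm of a vector $x$.

**Lemma 2.** *Let $Z_0,\dots,Z_n$ be a bounded martingale in $[0,\infty)^M$ with $\mathbf E|Z_0|=u$. Put $D_i:=|Z_i-Z_{i-1}|$ and $U_i:=|Z_i|+|Z_{i-1}|$. Then, for every $z>0$,*
$$\sum_{i=1}^n\mathbf E\,D_i^2\,\mathbf 1\{U_i\le z\}\le144\,uz\log(2M).$$

*Proof.* For $x\in[0,\infty)^M$, put $s(x):=2z+|x|$ and define the probability vector
$$w(x)=(w_0,\dots,w_M):=\frac{(z,\ x_1+z/M,\dots,\ x_M+z/M)}{s(x)}.$$
Let $F(x):=-s(x)\sum_{m=0}^Mw_m(x)\log w_m(x)$. Writing $\mathrm{KL}$ for the Kullback–Leibler divergence, we have the identity
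$$F(x')-F(x)=-\sum_{m=1}^M(x'_m-x_m)\log w_m(x)-s(x')\,\mathrm{KL}\big(w(x')\,\|\,w(x)\big).\tag{15}$$
Taking first $x'=0$ and then $x=0$ in (15) shows that $0\le F(x)-F(0)\le|x|\log(2M)$ for all $x$.

Now put $x=Z_{i-1}$ and $x'=Z_i$ in (15), take expectations, and sum over $i$. The linear terms vanish and $s\ge2z$. Therefore
$$2z\sum_i\mathbf E\,\mathrm{KL}\big(w(Z_i)\,\|\,w(Z_{i-1})\big)\le\mathbf EF(Z_0)-\mathbf EF(Z_n)\le u\log(2M).\tag{16}$$

Suppose that $|x|,|x'|\le z$, and write $s,w$ and $s',w'$ for the corresponding values. Then $s,s'\le3z$. Since $s=z/w_0$ and $s'=z/w_0'$, we have $|s'-s|=ss'|w'_0-w_0|/z\le9z|w'-w|$. Consequently,
$$|x'-x|=|s'w'-sw|\le s'|w'-w|+|s'-s|\le12z|w'-w| .$$
Pinsker's inequality $|w'-w|^2\le2\,\mathrm{KL}(w'\|w)$ and (16) complete the proof. $\square$

**Lemma 3.** *Let (M) hold. Let $v_i$ and $b_{im}$ be nonrandom numbers with $0\le v_i\le1/N$, $\sum_iv_i\le1$, and $|b_{im}|\le1$. Then every event $A$ of probability $u>0$ satisfies*
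$$\mathbf E\,\mathbf 1_A\max_{m\le M}\Big|\sum_iv_ib_{im}\xi_i\Big|\le C\sqrt{\log(2M)}\;uV_N(u).$$

*Proof.* Adjoin the coefficients $-b_{im}$, so that the maximum is over $2M$ sums without absolute values. Split $A$ into events $A_1,\dots,A_{2M}$ according to the first index at which the maximum is attained. Let $Z_i$ be the vector with coordinates $Z_{im}:=\mathbf P(A_m\mid\xi_1,\dots,\xi_i)$, and define $D_i,U_i$ as in Lemma 2. Then $D_i\le U_i\le2$ and $\mathbf EU_i=2u$.

The martingale difference property gives $\mathbf E\,\xi_i\mathbf 1_{A_m}=\mathbf E\,\xi_i(Z_{im}-Z_{i-1,m})$. So the expectation in the lemma is at most $\sum_iv_i\mathbf E|\xi_i|D_i$.

Let $\mu$ be the product of $\mathbf P$ and the measure on $\{1,\dots,n\}$ with masses $v_i$. Its total mass is at most 1. Regard $|\xi|,D,U$ as functions on this product space, and let $Q,D^*,U^*$ be their nonincreasing rearrangements. For example, $D^*(x):=\inf\{y\ge0:\mu(D>y)\le x\}$. We have $Q\in\mathcal Q$, since $\int\Phi(Q)=\sum_iv_i\mathbf E\Phi(|\xi_i|)\le1$. By the Hardy–Littlewood rearrangement inequality,
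$$\sum_iv_i\mathbf E|\xi_i|D_i\le\int_0^\infty Q(x)D^*(x)\,dx .\tag{17}$$

Put $\eta:=144\,u\log(4M)/N$. Lemma 2 and the bound $v_i\le 1/N$ give
$$\int D^2\mathbf 1\{U\le z\}\,d\mu\le\eta z\quad\text{for all }z>0 .$$
With $z=2$, this shows that $\int(D^*)^2\le2\eta$. Next, for $z>U^*(x)$, Chebyshev's inequality yields
$$\mu(D^2>\eta z/x)\le\mu(U>z)+\mu(D^2>\eta z/x,\ U\le z)\le2x .$$
Hence $x\,D^*(2x)^2\le\eta U^*(x)$. Since $\int U^*\le2u$, integration gives $\int x\,D^*(x)^2dx\le8\eta u$. We have thus obtained
$$D^*\le2,\qquad\int\max(u,x)\,D^*(x)^2\,dx\le10\eta u,\qquad\int D^*\le2u .$$

Apply these three bounds on $(0,u/N)$, $(u/N,2^Nu)$, and $(2^Nu,\infty)$, respectively, using the Cauchy–Schwarz inequality on the middle interval. With $I:=\int_{u/N}^{2^Nu}Q^2(x)\,dx/\max(u,x)$, the right side of (17) is at most
$$2\int_0^{u/N}Q+(10\eta uI)^{1/2}+2uQ(2^Nu).$$
Finally, $I\ge\int_u^{2^Nu}Q^2(x)\,dx/x\ge Q^2(2^Nu)\,N\log2$. The lemma now follows from (3). $\square$

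We pass from Lemma 3 to tail bounds as follows. Suppose that a random variable $W\ge0$ and a constant $B>0$ satisfy $\mathbf E\,W\mathbf 1_A\le B\,\mathbf P(A)V_N(\mathbf P(A))$ for all events $A$ of positive probability. Then
$$\mathbf P(W>By)\le\pi_N(y).\tag{18}$$
Indeed, if $A=\{W>By\}$ has probability $u>0$, then $V_N(u)>y$. By monotonicity, $\pi_N(y)\ge u$.

We can now finish the proof of Theorem 1. Put $\zeta_n(\varepsilon):=(\|f^*_{n,\varepsilon}-f\|_\infty-\omega_f(\varepsilon))_+$. Condition on a design and a partition with $\delta_n\le c_0\varepsilon$. By independence, the noise still satisfies (M).

The denominator and the bias are treated as in LBR. For $x\in\Delta_i$, we have $K_\varepsilon(t-X_i)\ge K_\varepsilon(t-x)-kL\varepsilon^{-k-1}\delta_n$. Integrating over $\{x\in\Theta:\|x-t\|\le\varepsilon\}$ shows that the denominator of $f^*_{n,\varepsilon}(t)$ is at least $\rho-k2^kL\delta_n/\varepsilon\ge\rho/2$. Only points with $\|X_i-t\|\le\varepsilon$ have positive weight, and they lie in at most $3^k$ cubes of $\mathcal G$. Hence
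$$\zeta_n(\varepsilon)\le\frac{2\cdot9^k}\rho\max_{G\in\mathcal G}\,\sup_{t\in\mathbb R^k}|S_G(t)|,\qquad S_G(t):=\sum_{i:X_i\in G}v_iK\Big(\frac{t-X_i}\varepsilon\Big)\xi_i,\tag{19}$$
where $v_i:=\Lambda(\Delta_i)/(3\varepsilon)^k$.

Fix $G$, and let $G^+$ be the concentric closed cube of side $3\varepsilon$. The sets $\Delta_i$ with $X_i\in G$ lie in $G^+$. So the corresponding weights satisfy $\sum v_i\le1$ and $v_i\le1/N_G$. The function $S_G$ is continuous and vanishes outside $G^+$.

Divide $G^+$ dyadically, and let $t^{[l]}$ be the center of the cube of level $l$ containing $t$. Then
$$S_G(t)=S_G(t^{[0]})+\sum_{l\ge1}\big(S_G(t^{[l]})-S_G(t^{[l-1]})\big).$$
In the first term, the kernel values are at most $L$. At level $l$ there are at most $2^{kl}$ different increments, and the kernel differences in them are at most $2kL2^{-l}$ in absolute value. By Lemma 3, for any event $A$ of probability $u>0$,
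$$\mathbf E\,\mathbf 1_A\sup_t|S_G(t)|\le CL\Big(1+k\sum_{l\ge1}2^{-l}\sqrt{kl+1}\Big)uV_{N_G}(u)\le Ck^{3/2}L\,uV_{N_G}(u).$$
Now (18), (19), and a union bound over $G$ give (5). $\square$

*Proof of Theorem 2.* Let $\overline\xi_j$ be the mean of the errors at the design points in $B_j$. If all $N_j\ge1$, then $\|\hat f_r-f\|_\infty\le\omega_f(3r)+\max_j|\overline\xi_j|$. Lemma 3 with $M=1$, together with (18), gives an absolute constant $C_0\ge1$ such that
$$\mathbf P\big(\max_j|\overline\xi_j|>C_0y\big)\le\Pi(r,y).\tag{20}$$
Therefore, for $f\in\mathcal C_\omega$,
$$\mathbf P\big(\|\hat f_r-f\|_\infty>3\omega(r)+C_0y\big)\le\Pi(r,y).\tag{21}$$
This holds trivially if some $N_j=0$. The upper bound in (8) follows.

For the lower bound, we construct a noise that hides the sign of the signal in one ball. By the *overlap* of two probability measures we mean the total mass of their minimum.

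**Lemma 4.** *Let $N\ge1$, $0<u\le1$, $0<b<V_N(u)/24$, and $b_1,\dots,b_N\in[0,b]$. There are distributions $P_+$ and $P_-$ of $(Y_1,\dots,Y_N)$ with overlap at least $u/2$ such that $\{Y_i\mp b_i\}$ satisfies (M) under $P_\pm$.*

*Proof.* Choose $Q\in\mathcal Q$ for which (14) exceeds $24b$. Let $0<x\le1$ and let $m\ge0$ be an integer. Call the pair $(x,m)$ *admissible* if $m=0$, or if there is a measurable $g:(0,1)\to[0,1]$ with
$$m\int_0^1g^2(s)\,ds\le\frac18,\qquad h:=\int_0^1Q(xs)g(s)\,ds\ge2b .$$

*Step 1: one block.* Let $(x,m)$ be admissible, with $m\ge1$. For the indices $i$ in a block of length $m$, take independent pairs $(s_i,e_i)$. Here $s_i$ is uniform on $(0,1)$, and $e_i\in\{-1,1\}$ has conditional mean $\pm g(s_i)$ under hypothesis $\pm$. Put
$$Y_i:=(b_i/h)\,e_iQ(xs_i).$$
Then $\mathbf E_\pm Y_i=\pm b_i$, and
$$|Y_i\mp b_i|\le\tfrac12Q(xs_i)+\tfrac12\int_0^1Q(xs)\,ds .$$
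By convexity and Jensen's inequality, for every $\Phi\in\mathcal H$,
$$\mathbf E_\pm\Phi(|Y_i\mp b_i|)\le\int_0^1\Phi(Q(xs))\,ds\le1/x.\tag{22}$$

The Hellinger affinity of the two laws of one pair is $\int\sqrt{1-g^2}\ge1-\int g^2$. For the whole block it is therefore at least $7/8$. The total variation distance is then at most $(1-(7/8)^2)^{1/2}<1/2$. Thus the two laws of the block of observations dominate a common measure $\nu$ of mass exactly $1/2$.

*Step 2: choice of blocks.* We claim that there are admissible pairs $(2^lu,m_l)$, $l=0,\dots,d$, with $\sum_lm_l=N$. Put
$$I_1:=\int_0^{1/N}Q(us)\,ds,\quad I_2:=\Big(\frac1N\int_{1/N}^1Q^2(us)\,ds\Big)^{1/2},\quad I_3:=\Big(\frac1N\int_1^{2^N}Q^2(us)\frac{ds}s\Big)^{1/2}.$$
The largest of these numbers exceeds $8b$.

If $I_1$ is the largest, take $g=\frac13\mathbf 1_{(0,1/N)}$. Then $N\int g^2=1/9$ and $h=I_1/3$, so $(u,N)$ is admissible.

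If $I_2$ is the largest, take $g(s)=Q(us)\mathbf 1_{(1/N,1)}(s)/(3NI_2)$. We have $g\le1/3$, because $Q(u/N)\le NI_1\le NI_2$. Also $N\int g^2=1/9$ and $h=I_2/3$. Again $(u,N)$ is admissible.

If $I_3$ is the largest, put $Q_l:=Q(2^lu)$. Then $\sum_{l=0}^{N-1}Q_l^2\ge NI_3^2>64Nb^2$, and so
$$\sum_{l=0}^{N-1}\big\lfloor Q_l^2/(32b^2)\big\rfloor\ge N .$$
Choose integers $0\le m_l\le Q_l^2/(32b^2)$ with sum $N$, and let $d$ be the last index with $m_d\ge1$. Then $Q_d>0$, so $2^du<1$. Whenever $m_l\ge1$, the constant function $g=2b/Q_l$ shows that $(2^lu,m_l)$ is admissible. This proves the claim.

*Step 3: joining the blocks.* Split $1,\dots,N$ into consecutive blocks of lengths $m_d,m_{d-1},\dots,m_0$, in this order. Let $P_{l,\pm}$ and $\nu_l$ be the measures given by Step 1 for block $l$.

Under either hypothesis, the process starts in an *active* state with probability $2^du$. If it is active at the start of block $l$, it draws that block from $P_{l,\pm}$. It then stays active with probability $d\nu_l/dP_{l,\pm}$, evaluated at the block just drawn. For an empty block this probability is $1/2$. Once inactive, the process remains so and produces $Y_i=\pm b_i$.

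The state during a block is determined before the block starts. Given the past and the state, the errors $Y_i\mp b_i$ in the block are independent and centered, or are all zero. Hence the errors form a martingale difference sequence. The process is active during block $l$ with probability exactly $2^lu$, so (22) gives (M).

Finally, consider the event that the process is still active after the last block. It shows that both $P_+$ and $P_-$ dominate the measure $2^du\;\nu_d\otimes\dots\otimes\nu_0$, whose mass is $u/2$. $\square$

The next lemma combines the balls by the usual hypercube argument (see Tsybakov, 2009).

**Lemma 5.** *If $0<\alpha\le1/6$, $a>R(\alpha)$, and $\omega(r)\ge3a$, then $\Pi(r,25a)\le5\alpha$.*

*Proof.* Suppose the contrary. Then there are $u_j\ge0$ with $\sum_ju_j=5\alpha<1$ such that $u_j<\pi_{N_j}(25a)$ whenever $u_j>0$. Put $b:=25a/24$, so that $a<b\le\omega(r)/2$. For $\theta\in\{-1,1\}^J$, define
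$$f_\theta:=\sum_j\theta_j\varphi_j,\qquad\varphi_j(x):=\big(b-\tfrac12\omega(\|x-t_j\|)\big)_+ .$$
Each $\varphi_j$ vanishes outside $B_j$ and has modulus of continuity at most $\omega/2$. At most two of them contribute to a difference $f_\theta(x)-f_\theta(t)$. Hence $f_\theta\in\mathcal C_\omega$.

If $u_j>0$ and $N_j\ge1$, then $V_{N_j}(u_j)>24b$. In such a ball, generate the observations in increasing order of $i$ by Lemma 4, with $u=u_j$, $b_i=\varphi_j(X_i)$, and sign $\theta_j$. Do this independently in different balls, and set all other errors equal to zero. An interleaving of independent martingale difference sequences is again a martingale difference sequence. So (M) holds for every $\theta$.

For every $j$, the two laws of the data in $B_j$ have overlap $o_j\ge u_j/2$; for an empty ball, $o_j=1$. Let $p_{j,\pm}$ be their densities with respect to a dominating measure. Under the uniform prior on $\theta$, any rule recovers $\theta$ with probability at most
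$$\prod_j\frac12\int\max(p_{j,+},p_{j,-})=\prod_j\Big(1-\frac{o_j}2\Big)\le e^{-5\alpha/4}\le\frac1{1+5\alpha/4}<1-\alpha .$$
However, $f_\theta(t_j)=\theta_jb$ and $b>a$, so an estimate with uniform error at most $a$ determines $\theta$. This contradicts $a>R(\alpha)$. $\square$

Let $a>R(\alpha)$, and choose $r$ with $\omega(r)=3a$. Lemma 5 and (12) give $\Pi(r,250a)\le\alpha$. Hence $\Psi(\alpha)\le253a$, which completes the proof of (8).

To prove (9), let $l_0$ be the least integer with $2^{l_0}\ge500C_0a$. For $l\ge l_0$, apply Lemma 5 with $r=r_l$, and then (12) with $\lambda=2^l/(50C_0a)$. This gives
$$\Pi(r_l,2^l/C_0)\le250\,C_0a\,2^{-l}\alpha .$$
The sum of these bounds over $l\ge l_0$ is at most $\alpha$. By (21), with probability at least $1-\alpha$,
$$\|\hat f_{r_l}-f\|_\infty\le4\cdot2^l\quad\text{for all }l\ge l_0 .$$
On this event, no term of (7) with $l\ge l_0$ is truncated. These terms, together with $\overline Y$, add up to $\hat f_{r_{l_0}}$. The remaining terms contribute at most $12\cdot2^{l_0}$. Therefore
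$$\|\tilde f-f\|_\infty\le16\cdot2^{l_0}\le16000\,C_0a .$$
Letting $a\downarrow R(\alpha)$ gives (9). $\square$

*Proof of Theorem 3.* In this proof, constants may depend on $k$ and $\beta$.

For the lower bound, fix a smooth function $\varphi$ supported in $(-1,1)^k$ with $0\le\varphi\le\varphi(0)=1$. If $r\le1$, use $\varphi_j(x)=b\,\varphi((x-t_j)/r)$ in the proof of Lemma 5. The derivatives of $f_\theta$ of order $m\le\lceil\beta\rceil$ are bounded by $Cbr^{-m}$. Hence $f_\theta\in\mathcal C(\beta,H)$ when $Hr^\beta\ge C'a$, for a suitable constant $C'$. If $r>1$, then $J=1$ and $B_1=\Theta$, and we take $\varphi_1\equiv b$. Thus Lemma 5 holds with $C'a$ in place of $3a$. As before, $\Psi(\alpha)\le(C'+250)R(\alpha)$.

For the upper bound, take $r,y$ with $\Pi(r,y)\le\alpha$. From a countable uniformly dense subset of $\mathcal C(\beta,H)$, choose the first $g$ that minimizes
$$\max_j\Big|\overline Y_j-\frac1{N_j}\sum_{i:X_i\in B_j}g(X_i)\Big|$$
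to within $Hr^\beta$. Put $h:=g-f$ and $\zeta:=\max_j|\overline\xi_j|$. The mean of $h$ over the design points of each $B_j$ is at most $2\zeta+Hr^\beta$ in absolute value. So
$$\|h\|_\infty\le2\zeta+Hr^\beta+\omega_h(3r).\tag{23}$$

For $0<s\le1$, each point $x$ lies in a subcube of $\Theta$ of side $s$. On this subcube, the Taylor polynomial of $h$ at $x$ of degree $\lceil\beta\rceil-1$ is bounded by $\|h\|_\infty+CHs^\beta$. Rescaling and equivalence of norms on polynomials of this degree give
$$\sum_{j=1}^k|\partial_jh(x)|\le C_1\big(\|h\|_\infty/s+Hs^{\beta-1}\big).$$
If $6C_1r\le1$, the choice $s=6C_1r$ yields $\omega_h(3r)\le\frac12\|h\|_\infty+CHr^\beta$. Otherwise, $\omega_h(3r)\le6kHr\le CHr^\beta$. In both cases, (23) gives $\|h\|_\infty\le4\zeta+CHr^\beta$. It remains to apply (20). $\square$

*Proof of Corollaries 1 and 2.* Put $\tau:=(M_p/u)^{1/p}$ and $T(s):=Q(us)$. Then $\int T^p\le\tau^p$ and $T(s)\le\tau s^{-1/p}$. By Hölder's inequality, the first term of (14) is at most $\tau N^{1/p-1}$. For the second term, we have
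$$\int_{1/N}^\infty T^2\le T(1/N)^{2-p}\tau^p\le\tau^2N^{2/p-1}\quad(p<2),\qquad \int_0^\infty\frac{T^2(s)\,ds}{\max(1,s)}\le\Big(1+\frac p2\Big)\tau^2\quad(p\ge2).$$
Thus $V_N(u)\le2\sqrt p\,\tau N^{-q/p}$ for all $u>0$.

For $u\le1$, both $T=\tau N^{1/p}\mathbf 1_{(0,1/N)}$ and $T=\tau\mathbf 1_{(0,1)}$ come from elements of $\mathcal Q$. They show that $V_N(u)\ge\tau N^{-q/p}$. Consequently,
$$\min\big(1,\ M_py^{-p}N^{-q}\big)\le\pi_N(y)\le(2\sqrt p)^pM_p\,y^{-p}N^{-q}.\tag{24}$$
Since $\alpha<1$, Corollary 2 follows from (24) and (6).

For Corollary 1, note that $\Lambda(\Delta_i)\le\delta_n^k$ and $\#\mathcal G\le(3/\varepsilon)^k$. On the event $\{\delta_n\le c_0\varepsilon\}$, apply (5) and (24) with $N_G=\lfloor(\varepsilon/\delta_n)^k\rfloor\ge(\varepsilon/\delta_n)^k/2$. Then take expectations. $\square$

*Proof of (11).* Here $\Phi(v)=\exp(v^\gamma)-1$. The inequality $x\Phi(Q(x))\le1$ gives $Q(x)\le\log^{1/\gamma}(e/x)$ on $(0,1)$. Hence
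$$\int_0^1Q^2(us)\,ds\le C\ell^{2/\gamma},\qquad\int_1^{2^N}Q^2(us)\frac{ds}s\le\ell^{2/\gamma}\min(N,\ell).$$
Together with the Cauchy–Schwarz inequality for the first term of (14), these give the upper bound.

For the lower bound, take $Q=h\mathbf 1_{(0,\sqrt u)}$ with $h=\log^{1/\gamma}(1+u^{-1/2})\ge c\,\ell^{1/\gamma}$. This function belongs to $\mathcal Q$. For it, (14) equals
$$\frac hN+\frac h{\sqrt N}\Big(1-\frac1N+\min\Big(N\log2,\ \frac12\log\frac1u\Big)\Big)^{1/2}\ge c\,h\min\big(1,\sqrt{\ell/N}\big).\qquad\square$$

*Proof of Corollary 3.* Under (i), inequality (13) shows that $\pi_N(y)\to0$ as $N\to\infty$, for every $y>0$. With (ii), this gives $\Pi(r,y)\to0$ for all fixed $r$ and $y$. Hence $\Psi(\alpha)\to0$.

Conversely, $V_N(1)\ge\varkappa(1/N)$, so $\pi_N(y)\ge1$ whenever $y<\varkappa(1/N)$. If (i) fails, it follows that $\Psi(\alpha)\ge\varkappa(0+)>0$. If (ii) fails, some ball of radius $r_0$ contains at most $N^*$ design points for infinitely many $n$, with a fixed $N^*\ge1$. For $r\le r_0/3$, this ball contains one of the $B_j$. Along that subsequence,
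$$\Psi(\alpha)\ge\min\big(\omega(r_0/3),\ \varkappa(1/N^*)\big)>0 .$$
The criterion now follows from (8).

For the last assertion, fix $\varepsilon\le\varepsilon_0$. The number $\lfloor(\varepsilon/\delta_n)^k\rfloor$ tends to infinity in probability, so (5) gives $\zeta_n(\varepsilon)\to0$ in probability. A diagonal argument provides $\varepsilon_n\to0$ with $\zeta_n(\varepsilon_n)\to0$ in probability. Since $f$ is continuous on a compact set, $\omega_f(\varepsilon_n)\to0$ almost surely. $\square$
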